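# Necessary and sufficient conditions for the asymptotic optimality of discrimination by nearest neighbor density estimators

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with nonparametric discrimination between two groups $\Pi_1$ and $\Pi_2$ whose distributions need not have densities. Let $(X,\theta)$ take values in $R^p\times\{1,2\}$, where $\theta$ names the group of $X$. Let $\mu$ be the distribution of $X$, and put

$$q_i=P(\theta=i)\in(0,1),\qquad \eta_i(x)=P(\theta=i\mid X=x).$$

If misclassifying a member of $\Pi_i$ costs $c_i>0$, a procedure $g$ has the expected cost of misclassification (ECM)

$$L(g)=c_1P(\theta=1,\,g(X)=2)+c_2P(\theta=2,\,g(X)=1).$$

Put $D=c_1\eta_1-c_2\eta_2$. The Bayes procedure $\theta^*$ decides 1 where $D\ge0$ and 2 elsewhere. Its ECM $R^*$ satisfies

$$L(g)-R^*=\int_{\{g\ne\theta^*\}}|D|\,d\mu. \tag{1.1}$$

A classical way to imitate $\theta^*$ (Patrick and Fischer [12]) uses an i.i.d. sample of size $n$, of which $n_i$ members come from $\Pi_i$. The density of $\Pi_i$ is estimated from $k_{ni}$ nearest neighbors, and the estimates are substituted into the Bayes procedure. Li [9] proved that the resulting ECM tends to $R^*$ almost surely if both groups have square integrable densities, $k_{ni}/n\to0$ and $k_{ni}/\log n_i\to\infty$.

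Two other lines of work bear on this theorem. Greblicki [5] deduced the consistency of plug-in procedures from almost everywhere convergence of the density estimators. This avoids square integrability, but requires densities. For the nearest neighbor *voting* rule, Stone [13] proved universal consistency when $k\to\infty$ and $k/n\to0$. Devroye and Györfi [2] and Zhao [14] obtained exponential bounds under a density, and Devroye, Györfi, Krzyżak and Lugosi [3] removed the density by randomized tie breaking. For metric spaces, see [8] and [6]. The plug-in procedure, however, reduces to a voting rule only when the ratio

$$\kappa_n=c_1k_{n1}/(c_2k_{n2})$$

equals 1. We know of no earlier description of the distributions for which it is consistent otherwise.

We give a necessary and sufficient condition for Li's conclusion to hold for all pairs of groups with given priors and given mixture $\mu$. We assume only that $\mu$ has no atoms and that the $k_{ni}$ are functions of the group sizes with $k_{ni}\to\infty$ and $k_{ni}/n\to0$. We then find the exact classes of $\mu$ corresponding to arbitrary $\kappa_n$, to bounded $\log\kappa_n$, to $\kappa_n\to1$ and to $\kappa_n=1$. The first class consists of all distributions with densities. The second is strictly larger and contains distributions of dimension zero. Finally, we show that optimality for every atomless $\mu$ requires $\kappa_n=1$ exactly, for all large $n$.

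## 2. Main Results

The priors and costs are fixed throughout, and $\mu$ has no atoms. (At an atom shared by both groups, both density estimators become infinite.) We write $B(x,h)$ for the closed Euclidean ball and $|B|$ for its volume.

**Definition.** A *choice* is a sequence of pairs of positive integers $(k_{n1},k_{n2})$ which are functions of $(n_1,n_2)$. It is *admissible* if

$$k_{ni}\to\infty,\qquad k_{ni}/n\to0\qquad\text{a.s.},\quad i=1,2. \tag{2.1}$$

Li's choices have the form $k_{ni}=k(n_i)$ and are admissible.

Let $a_i(x;k)$ be the distance from $x$ to the $k$-th nearest observation from $\Pi_i$, with value $\infty$ if $k>n_i$. Put $a_i(x)=a_i(x;k_{ni})$. The nearest neighbor density estimator is $f_{ni}(x)=(k_{ni}/n_i)/|B(x,a_i(x))|$, and the plug-in procedure decides 1 when $c_1n_1f_{n1}\ge c_2n_2f_{n2}$. This is the case $s=p$ of

$$g_n(x)=\begin{cases}1&\text{if } a_1(x)\le\kappa_n^{1/s}a_2(x),\\ 2&\text{otherwise.}\end{cases} \tag{2.2}$$

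We allow any exponent $s>0$, since one may wish to replace $p$ by an intrinsic dimension. Let $L_n$ be the ECM of $g_n$ given the sample. We call a choice *asymptotically optimal at* $\mu$ if

$$L_n\longrightarrow R^*\qquad\text{a.s.} \tag{2.3}$$

for every distribution of $(X,\theta)$ with the given priors and with $X\sim\mu$.

Our conditions are expressed through the radius

$$r(x,t)=\min\{h\ge0:\ \mu(B(x,h))\ge t\},\qquad 0<t<1.$$

It is positive, nondecreasing in $t$ and 1-Lipschitz in $x$. Put

$$w_1=\frac{c_2}{c_1+c_2},\qquad w_2=\frac{c_1}{c_1+c_2},\qquad u_{ni}=\frac{k_{ni}}{nw_i}.$$

Then $u_{n1}/u_{n2}=\kappa_n$, and decision $i$ is strictly better at $x$ exactly when $\eta_i(x)>w_i$. For $\lambda>1$ and small $u,v>0$, let

$$V_\lambda(u,v)=\{x:\ r(x,u/\lambda)>(u/v)^{1/s}\,r(x,\lambda v)\}.$$

**THEOREM 1.** *An admissible choice is asymptotically optimal at an atomless $\mu$ if and only if, for every $\lambda>1$,*

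$$\mu(V_\lambda(u_{n1},u_{n2}))+\mu(V_\lambda(u_{n2},u_{n1}))\longrightarrow0\qquad a.s. \tag{2.4}$$

*For a nonrandom admissible choice, (2.4) remains necessary if (2.3) is weakened to convergence in probability. For such a choice it also implies that, for each of these distributions and each $\varepsilon>0$, there is $b>0$ with $P(L_n-R^*>\varepsilon)\le e^{-bn}$ for all large $n$.*

For the usual choices, (2.4) reduces to a condition on $\mu$ and $s$ alone.

**THEOREM 2.** *Let $k(n)$ be positive and nondecreasing, with $k(n)\to\infty$ and $k(n)/n\to0$. Suppose that $k_{ni}/k(n)\to\beta_i\in(0,\infty)$ a.s., for constants with $c_1\beta_1\ne c_2\beta_2$. Then the choice is asymptotically optimal at an atomless $\mu$ if and only if*

$$r(x,2t)/r(x,t)\longrightarrow2^{1/s}\quad\text{in }\mu\text{-measure as }t\downarrow0. \tag{A}$$

*Condition* (A) *forces $s\in\{1,\dots,p\}$. For $s=p$, it holds for every distribution with a density, and also for some atomless distribution on a compact set of Hausdorff dimension zero.*

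For example, Theorem 2 applies to Li's procedure with $k(m)=\lceil m^\alpha\rceil$, $0<\alpha<1$, whenever $c_1q_1^\alpha\ne c_2q_2^\alpha$. It also shows that, with these choices, a fractional exponent $s$ is asymptotically optimal at no atomless $\mu$.

The next theorem also uses a weaker condition:

$$\lim_{\delta\downarrow0}\ \limsup_{t\downarrow0}\ \mu\{x:\ r(x,\lambda t)\le(1+\delta)r(x,t)\}=0\quad\text{for every }\lambda>1. \tag{B}$$

**THEOREM 3.** *Let $s=p$ and let $\mu$ be atomless.*

(a) *All admissible choices are asymptotically optimal at $\mu$ if and only if $\mu$ has a density.*

(b) *All admissible choices with $\sup_n|\log\kappa_n|<\infty$ a.s. are asymptotically optimal at $\mu$ if and only if* (A) *holds.*

(c) *All admissible choices with $\kappa_n\to1$ a.s. are asymptotically optimal at $\mu$ if and only if* (B) *holds.*

(d) *All admissible choices with $\kappa_n=1$ for all large $n$ a.s. are asymptotically optimal at $\mu$.*

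Part (a) contains Li's theorem, without square integrability and without the logarithmic condition. Its sufficiency half and part (d) are close to the known results quoted in Section 1. They are included to complete the classification.

As an illustration, let $\mu$ have a density on a $d$-dimensional $C^1$ submanifold, $1\le d<p$. Then $\mu(B(x,h))/h^d$ has a positive finite limit $\mu$-a.e., so $r(x,\lambda t)/r(x,t)\to\lambda^{1/d}$. Hence (B) holds, and (A) fails for $s=p$. With equal costs and unequal priors, Li's procedure is therefore asymptotically optimal at $\mu$ for $k(m)=\lceil\log^2m\rceil$, but not for $k(m)=\lceil\sqrt m\,\rceil$.

The last theorem shows that the equality in (d) cannot be relaxed.

**THEOREM 4.** *Let $s>0$, $\varepsilon>0$ and an admissible choice be given. There is a distribution of $(X,\theta)$ with the given priors, with $\mu$ atomless and with $R^*<\varepsilon$, such that*

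$$\limsup_{n\to\infty}L_n\ge\min(c_1q_1,c_2q_2)$$

*a.s. on the event that $\kappa_n\ne1$ infinitely often. Consequently, the choice is asymptotically optimal at every atomless $\mu$ if and only if $\kappa_n=1$ for all large $n$ a.s. No admissible choice of the form $k_{ni}=k(n_i)$ has this property.*

## 3. The Proofs of Theorems

We use Besicovitch's differentiation theorem [10, Chapter 2] in the following form. Let $\sigma$ be a Radon measure on $R^p$. At $\sigma$-a.e. $x$, the $\sigma$-averages of a bounded Borel function over $B(x,h)$ tend to its value at $x$ as $h\downarrow0$. Also, $h^p/\sigma(B(x,h))$ has a finite limit $\sigma$-a.e., and this limit is positive $\sigma$-a.e. if and only if $\sigma$ has a density.

We need five lemmas, of which the first two are known.

**LEMMA 3.1** (Devroye and Györfi [2]; see [4, Lemma 11.1]). *There is a constant $\gamma_p$ such that, for every probability measure $\mu$ on $R^p$, every $y$ and every $t>0$,*

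$$\mu\{x:\ \mu(B(x,\|x-y\|))\le t\}\le\gamma_pt.$$

**LEMMA 3.2** (Kirchheim and Preiss [7]). *Let $\sigma\ne0$ be a Radon measure on $R^p$ such that, for each $h>0$, $\sigma(B(y,h))$ is the same for all $y\in\operatorname{supp}\sigma$. Then there is an integer $0\le d\le p$ such that, for these $y$, $\sigma(B(y,h))/h^d$ has a positive finite limit as $h\downarrow0$.*

Write $S_t(x)=B(x,r(x,t))$. The next lemma makes tie breaking unnecessary.

**LEMMA 3.3.** *For $\mu$-a.e. $x$, as $t\downarrow0$,*

$$\frac{\mu(S_t(x))}t\to1,\qquad \frac1t\int_{S_t(x)}\eta_i\,d\mu\to\eta_i(x).$$

*Proof.* Put $N_0=\emptyset$. For $d=1,\dots,p$, let $\mathcal F_d$ be the family of $d$-dimensional affine subspaces $F$ with $\mu(F\setminus N_{d-1})>0$, and let $N_d$ be the union of $N_{d-1}$ and these subspaces. Inductively, every affine subspace of dimension less than $d$ lies in $N_{d-1}$ up to a null set. Hence the sets $F\setminus N_{d-1}$, $F\in\mathcal F_d$, are disjoint up to null sets, and $\mathcal F_d$ is countable.

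Thus countably many sets $E=F\setminus N_{d-1}$ cover $\mu$-almost all of $R^p$, and each restriction $\mu_E=\mu(\cdot\cap E)$ vanishes on the proper affine subspaces of $F$. The points of $F$ equidistant from two distinct points of $F$ form such a subspace. Since $\mu$ has no atoms, Fubini's theorem gives

$$\mu_E^{\otimes3}\{(x,y,z):\ \|x-y\|=\|x-z\|\}=0.$$

So for a.e. $x\in E$, every sphere centered at $x$ is $\mu_E$-null. By the differentiation theorem, for a.e. $x\in E$,

$$\mu(\partial B(x,h))\le\mu(B(x,h)\setminus E)=o\big(\mu(B(x,h))\big).$$

Now $r(x,t)\to0$ on the support of $\mu$, and $\mu(\operatorname{int}S_t(x))\le t\le\mu(S_t(x))$. This proves the first assertion. The second follows from it and the differentiation theorem. ∎

For $w>0$ and $t=k/(nw)<1$, define the random set

$$E_i(n,k,w)=\{x:\eta_i(x)>w,\ a_i(x;k)>r(x,t)\}\cup\{x:\eta_i(x)<w,\ a_i(x;k)\le r(x,t)\}.$$

The comparison of a random radius with a fixed one goes back to Moore and Yackel [11]. Balls of fixed mass are used in [2], [3] and [1], and the concentration argument below follows [4, Theorem 11.1].

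**LEMMA 3.4.** *For $w,\varepsilon>0$ there are $K,\delta,b>0$ such that*

$$P\{\mu(E_i(n,k,w))>\varepsilon\}\le e^{-bn}\qquad\text{whenever }K\le k\le\delta n.$$

*Hence $\mu(E_i(n,k_{ni},w))\to0$ a.s. for every admissible choice.*

*Proof.* Take $\alpha>0$ with $\mu\{0<|\eta_i-w|<\alpha\}\le\varepsilon/4$. Let $Y(x)$ be the number of observations from $\Pi_i$ in $S_t(x)$, divided by $nt$. Then $a_i(x;k)\le r(x,t)$ if and only if $Y(x)\ge w$. With

$$G=\{x:\mu(S_t(x))\le2t\},\qquad J=\int_G|Y-\eta_i|\,d\mu,$$

we therefore have

$$\mu(E_i(n,k,w))\le\varepsilon/4+\mu(G^c)+J/\alpha.$$

On $G$ the variance of $Y(x)$ is at most $2/(nt)=2w/k$, so

$$EJ\le\int_G\Big|\frac1t\int_{S_t(x)}\eta_i\,d\mu-\eta_i(x)\Big|\,\mu(dx)+(2w/k)^{1/2}.$$

By Lemma 3.3 and bounded convergence, a small $\delta$ and a large $K$ ensure that $\mu(G^c)\le\varepsilon/4$ and $EJ\le\alpha\varepsilon/4$.

Lemma 3.1 gives $\mu\{x\in G:y\in S_t(x)\}\le2\gamma_pt$ for every $y$. Replacing one observation thus changes $J$ by at most $\Delta=4\gamma_p/n$. McDiarmid's inequality $P(J-EJ>z)\le\exp\{-2z^2/(n\Delta^2)\}$ (see [4, Theorem 9.2]) yields

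$$P(J>\alpha\varepsilon/2)\le\exp\{-n\alpha^2\varepsilon^2/(128\gamma_p^2)\}.$$

This proves the bound. Summing it over $k$ and applying the Borel–Cantelli lemma gives the last assertion. ∎

The last lemma shows that approximate scaling by a single factor forces scaling by all factors. We use the blow-up method of Marstrand and Preiss (see [10, Chapter 14]), applied here at a prescribed mass and under a hypothesis which holds only in measure.

**LEMMA 3.5.** *Let $\kappa>1$ and $\tau=\kappa^{1/s}$, and put*

$$U_\lambda(t)=\{x:\ r(x,\kappa t/\lambda)>\lambda\tau\, r(x,t)\}\cup\{x:\ r(x,\lambda\kappa t)<\tau\, r(x,t)/\lambda\}.$$

*Suppose that $\mu(U_\lambda(t))\to0$ as $t\downarrow0$ for every $\lambda>1$. Then $s\in\{1,\dots,p\}$, and*

$$r(x,ct)/r(x,t)\to c^{1/s}\quad\text{in }\mu\text{-measure, for every }c>0. \tag{3.1}$$

*Proof.* Let $t_j\to0$. For (3.1) it suffices to find a subsequence along which the convergence holds a.e.

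*Step 1: typical centers.* Let $\Gamma$ be the countable multiplicative group generated by $\kappa$ and the positive rationals. Passing to a subsequence, we may assume that $\sum_j\mu(U_\lambda(vt_j))<\infty$ for all $v,\lambda\in\Gamma$ with $\lambda>1$, where finitely many undefined terms are omitted. For $M\in\Gamma$ and a Borel set $U$, Fubini's theorem and Lemma 3.1 give

$$\int\mu\big(U\cap\operatorname{int}S_{Mt_j}(x)\big)\,\mu(dx)\le\gamma_pMt_j\,\mu(U).$$

Hence a.e. $x$ satisfies, for all such $v,\lambda,M$,

$$x\notin U_\lambda(vt_j)\ \text{ for large }j,\qquad t_j^{-1}\mu\big(U_\lambda(vt_j)\cap\operatorname{int}S_{Mt_j}(x)\big)\to0. \tag{3.2}$$

Fix such an $x$. Put $r_j=r(x,t_j)$ and

$$\sigma_j(A)=\mu(x+r_jA)/t_j,\qquad R_j(y,v)=r(x+r_jy,vt_j)/r_j.$$

Then $R_j(0,1)=1$, and $R_j(y,v)\le h$ if and only if $\sigma_j(B(y,h))\ge v$. If $x+r_jy\notin U_\lambda(vt_j)$, then

$$R_j(y,\kappa v/\lambda)\le\lambda\tau R_j(y,v),\qquad \tau R_j(y,v)\le\lambda R_j(y,\lambda\kappa v). \tag{3.3}$$

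*Step 2: compactness.* Take $\lambda\in\Gamma\cap(1,\tau)$ and iterate the second inequality at $y=0$. For each $m$, we get $R_j(0,(\lambda\kappa)^m)\ge(\tau/\lambda)^m$ for large $j$. So for every $T$ there is $M\in\Gamma$ such that

$$R_j(0,M)>T,\quad\text{and hence}\quad\sigma_j(B(0,T))<M,\qquad\text{for large }j. \tag{3.4}$$

Every subsequence of $(\sigma_j)$ therefore has a further subsequence which converges vaguely to a Radon measure $\sigma$. We work along such a subsequence. Note that $\sigma(B(0,1))\ge1$.

*Step 3: scaling of the limit.* We claim that

$$\sigma(B(y,\tau h))=\kappa\,\sigma(B(y,h))\qquad\text{for }y\in\{0\}\cup\operatorname{supp}\sigma,\ h>0. \tag{3.5}$$

For given $v,\lambda\in\Gamma$ with $\lambda>1$, there are points $y_j\to y$ which satisfy (3.3) for large $j$. If $y=0$, take $y_j=0$. If $y\in\operatorname{supp}\sigma$, each ball about $y$ has $\sigma_j$-mass bounded away from zero for large $j$, while by (3.2) and (3.4) the mass of its points violating (3.3) tends to zero.

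Write $F(h)=\sigma(B(y,h))$. For $h'>h$, vague convergence gives

$$\limsup_j\sigma_j(B(y_j,h))\le F(h)\le\liminf_j\sigma_j(B(y_j,h')).$$

If $v<F(h)$, then $R_j(y_j,v)\le h'$ for large $j$, and the first inequality of (3.3) gives $F(\lambda\tau h')\ge\kappa v/\lambda$. Let $h'\downarrow h$, $\lambda\downarrow1$ and $v\uparrow F(h)$. Since $F$ is right continuous, $F(\tau h)\ge\kappa F(h)$.

Similarly, if $\lambda\kappa v<F(\tau h)$, then $R_j(y_j,\lambda\kappa v)\le\tau h'$ for large $j$, and the second inequality gives $F(\lambda h')\ge v$. Hence $F(h)\ge F(\tau h)/\kappa$. This proves (3.5), which also shows that $0\in\operatorname{supp}\sigma$.

*Step 4: identification.* For $y,z\in\operatorname{supp}\sigma$, (3.5) gives

$$\sigma(B(y,h))=\kappa^{-m}\sigma(B(y,\tau^mh))\le\kappa^{-m}\sigma\big(B(z,\tau^mh+\|y-z\|)\big)=\sigma\big(B(z,h+\tau^{-m}\|y-z\|)\big).$$

Letting $m\to\infty$ and interchanging $y$ and $z$, we see that Lemma 3.2 applies. Let $d$ be the integer it provides. By (3.5), $\tau^d=\kappa=\tau^s$, so $s=d\in\{1,\dots,p\}$.

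The function $\sigma(B(0,h))/h^s$ is invariant under $h\mapsto h/\tau$ and has a limit $C\in(0,\infty)$ at 0. It therefore equals $C$ identically. It follows that $R_j(0,c)\to(c/C)^{1/s}$ for all $c>0$, and $R_j(0,1)=1$ forces $C=1$. This limit does not depend on the subsequence taken in Step 2. Hence $r(x,ct_j)/r(x,t_j)\to c^{1/s}$ along the subsequence of Step 1. ∎

**The proof of Theorem 1.** In this proof $\{i,j\}=\{1,2\}$ and $u_i=u_{ni}$. By (2.2), the procedure decides $i$ if $a_i<(u_i/u_j)^{1/s}a_j$, and it decides $j$ under the opposite strict inequality. For $\lambda>1$ put

$$E_n=\bigcup_{i=1,2}\big(E_i(n,k_{ni},\lambda w_i)\cup E_i(n,k_{ni},w_i/\lambda)\big).$$

By Lemma 3.4, $\mu(E_n)\to0$ a.s.

Assume (2.4), and let $H_i=\{\eta_i>\lambda w_i,\ \eta_j<w_j/\lambda\}$. Given $\varepsilon>0$, take $\lambda$ so close to 1 that $\mu(\{D\ne0\}\setminus(H_1\cup H_2))\le\varepsilon$. If $x\in H_i$ lies outside $E_n\cup V_\lambda(u_i,u_j)$, then

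$$a_i(x)\le r(x,u_i/\lambda)\le(u_i/u_j)^{1/s}r(x,\lambda u_j)<(u_i/u_j)^{1/s}a_j(x).$$

Thus $g_n(x)=i=\theta^*(x)$. By (1.1),

$$L_n-R^*\le\max(c_1,c_2)\big\{\varepsilon+\mu(E_n)+\mu(V_\lambda(u_1,u_2))+\mu(V_\lambda(u_2,u_1))\big\}.$$

This proves (2.3). For a nonrandom choice, the bound in Lemma 3.4 gives the exponential estimate.

Conversely, assume asymptotic optimality at $\mu$, and fix $\lambda$ and $i$. Take $z\in(w_i,1)$ with $z<\lambda w_i$ and $1-z>w_j/\lambda$. Let $A$ be a Borel set with $\mu(A)\le\min(q_1,q_2)$. Put $\eta_i=z$ on $A$ and

$$\eta_i=\frac{q_i-z\mu(A)}{1-\mu(A)}\in[0,1]\quad\text{off }A.$$

This distribution has the given priors. On $A$ we have $\theta^*=i$, and $|D|$ is a positive constant $D_0$. For $x\in A\cap V_\lambda(u_i,u_j)$ outside $E_n$,

$$a_i(x)>r(x,u_i/\lambda)>(u_i/u_j)^{1/s}r(x,\lambda u_j)\ge(u_i/u_j)^{1/s}a_j(x),$$

so $g_n(x)=j$. Therefore

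$$L_n-R^*\ge D_0\{\mu(A\cap V_\lambda(u_i,u_j))-\mu(E_n)\},$$

and $\mu(A\cap V_\lambda(u_i,u_j))\to0$ a.s. This last statement involves only the sequence of labels, whose law does not depend on $A$. Finitely many such sets $A$ cover $R^p$, so (2.4) follows. For a nonrandom choice, $\mu(A\cap V_\lambda(u_i,u_j))$ is nonrandom, and convergence of $L_n$ in probability is enough. ∎

**The proof of Theorem 2.** *Sufficiency.* By monotonicity of $r$, condition (A) implies the hypothesis of Lemma 3.5 with $\kappa=2$. Hence $s\in\{1,\dots,p\}$ and (3.1) holds. If $u,v\to0$ and $u/v\to c\in(0,\infty)$, then (3.1) and monotonicity give

$$r(x,u/\lambda)/r(x,\lambda v)\to(c/\lambda^2)^{1/s}<c^{1/s}\quad\text{in measure}.$$

So $\mu(V_\lambda(u,v))\to0$. By passing to subsequences, we obtain (2.4) for every admissible choice with $\log\kappa_n$ bounded a.s.

*Necessity.* Condition (2.4) is symmetric in the groups, so we may assume that $\kappa=c_1\beta_1/(c_2\beta_2)>1$. Put $\tau=\kappa^{1/s}$ and $v_n=\beta_2k(n)/(nw_2)$. Given $\lambda>1$, let $\zeta=\lambda^{1/4}$. Fix a sequence of labels for which (2.4) holds with $\zeta$ in place of $\lambda$, and for which $u_{n1}/v_n\to\kappa$ and $u_{n2}/v_n\to1$.

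We have $v_n\to0$ and $v_n\ge(1-1/n)v_{n-1}$. So, as $z\downarrow0$, the first $n$ with $v_n\le z$ tends to infinity and satisfies $v_n\sim z$.

Choose $n=n(t)$ with $v_n\sim t/\zeta^2$. For small $t$,

$$\zeta u_{n2}\le t,\qquad u_{n1}/\zeta\ge\kappa t/\lambda,\qquad\kappa_n^{1/s}\le\lambda\tau.$$

Hence the first set in $U_\lambda(t)$ lies in $V_\zeta(u_{n1},u_{n2})$. Next choose $n$ with $v_n\sim\zeta^2t$. For small $t$,

$$u_{n2}/\zeta\ge t,\qquad\zeta u_{n1}\le\lambda\kappa t,\qquad\kappa_n^{1/s}\ge\tau/\lambda.$$

Hence the second set lies in $V_\zeta(u_{n2},u_{n1})$. Thus $\mu(U_\lambda(t))\to0$, and Lemma 3.5 gives (A).

*Densities.* By Lemma 3.3 and the differentiation theorem,

$$r(x,t)^p/t\to\psi(x)<\infty\qquad\mu\text{-a.e.}, \tag{3.6}$$

where $\psi>0$ a.e. if and only if $\mu$ has a density. So a density implies (A) with $s=p$.

*An example of dimension zero.* We contract dyadic cubes strongly, but at levels which vary from place to place. Let $\omega_1,\omega_2,\dots$ be independent and uniform on $\{0,1\}^p$. Put $N_1=1$ and $N_{l+1}=N_l+2^{pl}$. Then $N_l\ge l$, and $N_l$ is of exact order $2^{pl}$.

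Number the words of length $l$ from 1 to $2^{pl}$. Call the level $N_l+j$ *marked* if $j$ is the number of $(\omega_1,\dots,\omega_l)$. Each block $(N_l,N_{l+1}]$ contains exactly one marked level, and a given level in this block is marked with probability $2^{-pl}$.

Let $Q_0=[0,1]^p$. To obtain $Q_m$, take the closed subcube of $Q_{m-1}$ of half its side indicated by $\omega_m$. If $m$ is marked, shrink this subcube about its center by the factor $2^{-m^2}$. The cube $Q_m$ depends only on $\omega_1,\dots,\omega_m$, and distinct words of length $m$ give cubes with disjoint interiors.

Let $\mu$ be the law of the point $X$ common to all $Q_m$. A point lies in at most $2^p$ cubes of each level, so $\mu$ has no atoms. Its support is covered by $2^{pN_{l+1}}$ cubes of side at most $2^{-N_l^2}$, and therefore has Hausdorff dimension zero.

To check (A), fix a large integer $M$, and define $m$ by $2^{-p(m+1)}<t\le2^{-pm}$. For small $t$, the marks up to level $m+M$ are determined by $(\omega_1,\dots,\omega_{m-M})$. With probability tending to one, no level in $(m-M,m+M]$ is marked.

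Condition on such a word, and let $h$ be the side of $Q=Q_{m-M}$. The descendants of $Q$ at level $m+M$ are equally likely, and they tile $Q$ by cubes of side $h4^{-M}$. With conditional probability at least $1-2p(M^{-1}+4^{-M})$, the point $X$ is farther than $h/M$ from $\partial Q$. In that case, for $z\le h/M$,

$$C(z-e)_+^p\le\mu(B(X,z))\le C(z+e)^p,$$

where $e=\sqrt p\,h4^{-M}$ and $C=|B(0,1)|\,2^{-p(m-M)}h^{-p}$.

For $t'\in\{t,2t\}$, the number $(t'/C)^{1/p}$ lies between two positive multiples of $h2^{-M}$, with constants depending only on $p$. For large $M$ it follows that $|r(X,t')-(t'/C)^{1/p}|\le e$. Hence

$$r(X,2t)/r(X,t)=2^{1/p}+O(2^{-M}).$$

Letting $t\downarrow0$ and then $M\to\infty$ proves (A). ∎

**The proof of Theorem 3.** Part (d) follows from Theorem 1, since $V_\lambda(u,u)=\emptyset$. Sufficiency in (b) was shown above. Necessity in (b) follows from Theorem 2 with $k_{n1}=\lceil2w_1\sqrt n\,\rceil$ and $k_{n2}=\lceil w_2\sqrt n\,\rceil$.

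For necessity in (a) and (c) we use the following observation. Let $u_l,v_l\to0$ be positive, with $w_1u_l$ and $w_2v_l$ rational. Then some nonrandom admissible choice has $(u_{n1},u_{n2})=(u_l,v_l)$ along a subsequence $n=n(l)$, and has $\kappa_n\to1$ off it. Indeed, take for $n(l)$ rapidly increasing common multiples of the denominators, and put $k_{ni}=\lceil w_i\sqrt n\,\rceil$ for the other $n$.

(a) If $\mu$ has a density, then by (3.6), as $u,v\to0$ in any manner,

$$r(x,u/\lambda)^p/u\to\psi(x)/\lambda,\qquad r(x,\lambda v)^p/v\to\lambda\psi(x)>\psi(x)/\lambda\qquad\text{a.e.}$$

So (2.4) holds. Otherwise $\alpha=\mu\{\psi=0\}>0$. For each fixed $u$, (3.6) then gives $\mu(V_2(u,v))\ge\alpha/2$ for all sufficiently small $v$. The observation provides an admissible choice which violates (2.4).

(c) Let $u,v\to0$ with $u/v\to1$. For each $\delta>0$, eventually

$$V_\lambda(u,v)\subset\{x:\ r(x,\lambda v)\le(1+\delta)r(x,v)\}.$$

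Thus (B) implies (2.4).

If (B) fails, there are $\lambda>1$, $\alpha>0$ and positive $t_l,\delta_l\to0$ such that the sets

$$A_l=\{x:\ r(x,\lambda^4t_l)\le(1+\delta_l)r(x,t_l)\}$$

have measure at least $\alpha$. Take $u_l\sim v_l\sim\lambda^2t_l$ as in the observation, with $(v_l/u_l)^{1/p}>1+\delta_l$. For large $l$ we have $t_l\le u_l/\lambda$ and $\lambda v_l\le\lambda^4t_l$, so $A_l\subset V_\lambda(u_l,v_l)$. This gives an admissible choice with $\kappa_n\to1$ which violates (2.4). ∎

**The proof of Theorem 4.** We construct $\mu$ on a line so that, for suitable $n$, the distances $a_1$ and $a_2$ are almost equal at most points. Fix $0<\xi<\min(q_1,q_2)$ with $\xi\max(c_1,c_2)<\varepsilon$. Let $\Omega$ be the event that $\kappa_n\ne1$ infinitely often. The law of the choice depends only on the priors, so it is known before $\mu$ is defined.

Stage 0 is the interval $[0,1]$, with mass $m_0=1$. Suppose that stage $l-1$ consists of disjoint closed intervals of a common length $h$, each of mass $m_{l-1}$. Choose the following in order.

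1. An integer $T_l\ge l$ such that, with probability at least $1-2^{-l}$, we have $2k_{ni}/(n\xi)\le m_{l-1}/l$ for all $n\ge T_l$ and both $i$.
2. An integer $T_l'\ge T_l$ such that $P(\Omega\cap\{\kappa_n=1\text{ for all }n\in[T_l,T_l']\})\le2^{-l}$.
3. An integer $M\ge2$ such that $m_l=m_{l-1}/M$ satisfies $T_l'm_l\le1/l$.
4. A number $0<\rho\le1/10$ such that
$$\Big(\frac{1+\rho}{1-2\rho}\Big)^s<\max(\kappa,1/\kappa)$$
for each of the finitely many values $\kappa\ne1$ which $\kappa_n$ can take for $n\le T_l'$.

Replace each interval $[z,z+h]$ by the $M$ disjoint intervals

$$I_j=[z+h\rho^j,\ z+h\rho^j+h\rho^{M+1}],\qquad j=1,\dots,M,$$

each of mass $m_l$. These stages define an atomless $\mu$.

For $x\in I_j$, every point of the support outside $I_j$ is at distance at least $(1-2\rho)h\rho^j$ from $x$. On the other hand, $B(x,(1+\rho)h\rho^j)$ contains $I_j,\dots,I_M$. This ball therefore has mass at least $m_{l-1}/l$, except for $x$ in a set of measure at most $1/l$.

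Take a set $A$ with $\xi+(1-2\xi)\mu(A)=q_1$. Put $\eta_1=1-\xi$ on $A$ and $\eta_1=\xi$ elsewhere. The priors are then as required, and $R^*<\varepsilon$.

By the Borel–Cantelli lemma, a.s. on $\Omega$ and for all large $l$, the inequalities in item 1 hold and some $n\in[T_l,T_l']$ has $\kappa_n\ne1$. Consider this $n$. The intervals of stage $l$ which contain an observation have total mass at most $1/l$. Since $\eta_i>\xi/2$ everywhere, Lemma 3.4 gives $a_i(x)\le r(x,2k_{ni}/(n\xi))$ outside a set of measure $o(1)$. Hence, outside a set of measure $2/l+o(1)$,

$$(1-2\rho)h\rho^j\le a_i(x)\le(1+\rho)h\rho^j\qquad(x\in I_j,\ i=1,2).$$

By item 4, at all these points $g_n$ equals 1 if $\kappa_n>1$, and equals 2 if $\kappa_n<1$. The two constant procedures have ECM $c_2q_2$ and $c_1q_1$. This proves the first assertion.

The second assertion follows by taking $\varepsilon<\min(c_1q_1,c_2q_2)$, and by using Theorem 1 with $V_\lambda(u,u)=\emptyset$.

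Finally, let $k_{ni}=k(n_i)$ be admissible, so that $k(m)\to\infty$. Almost surely, infinitely many observations from $\Pi_1$ change $k(n_1)$ while leaving $k(n_2)$ unchanged. Hence $\kappa_n$ is not eventually constant. ∎

The proofs never use convergence of $f_{ni}$ to a density, only the relative size of the two radii. This is why (2.3) can hold where there is no density to estimate. Since Lemma 3.4 is uniform in $k$, the almost sure sufficiency statements also remain valid when the $k_{ni}$ are arbitrary functions of the sample satisfying the stated conditions.
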